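# Relaxation vs. Certification: The exact limit of efficient lower bounds for variable selection on Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact method for $\ell_0$-penalized regression must prove a lower bound on the objective. We determine how large a bound can be proved efficiently when the design is Gaussian and the number of predictors $p$ is proportional to the sample size $n$. The answer is $\zeta^* n+o(n)$, where $\zeta^*$ is the minimum of an explicit functional of two scalar random variables. The semidefinite relaxation of Dong, Chen and Linderoth comes within $\varepsilon n$ of this value after a number of branchings that does not grow with $n$. Under an explicit inequality it needs no branching. The value is not improved by imposing the exact convex hull on every group of $o(p)$ variables. No polynomial-time method improves it, provided that detecting a dense vector planted in a random subspace of linear dimension is hard. For every positive noise level and penalty, $\zeta^*$ is strictly below the normalized optimum, so branch-and-bound on the indicator variables needs $2^{\Omega(p)}$ nodes. We also obtain the limiting distribution and risk of the resulting estimator.

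**Keywords** Sparse linear regression · perspective relaxation · semidefinite programming · average-case complexity

**Mathematics Subject Classification** 90C22, 90C11, 62J07, 68Q17

## 1 Introduction

This paper is about lower bounds for the variable selection problem
$$
\zeta_{L0}:=\min_{\beta\in\mathbb R^p}\ \frac12\|X\beta-y\|^2+\frac\mu2\|\beta\|^2+\lambda\|\beta\|_0, \tag{L0}
$$
where $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$, $\lambda>0$ and $\mu\ge0$. A *certifier* is an algorithm that returns a number $L\le\zeta_{L0}$ on every input. Convex relaxations are certifiers, and so are branch-and-bound methods stopped at a time limit. Mixed-integer solvers often find a good solution long before they can prove that it is good [6], and much effort has gone into the bounds used at their nodes [18].

Pilanci, Wainwright and El Ghaoui [22] obtained a bound from the reverse Huber penalty. Dong, Chen and Linderoth [13] showed that this penalty and the minimax concave penalty [27] both arise from perspective relaxations, and that one semidefinite program computes the best perspective bound. They interpreted its variables as moments of a rescaled Bernoulli vector. On Gaussian instances with $n=100$ and $p=60$ they observed small but nonzero gaps. Later relaxations convexify several variables at a time [1, 17]. Guarantees for related relaxations on random data are known when the sample is large compared with the squared sparsity [11], and when the quadratic form is banded [14]. Random linear integer programs with few constraints have small gaps and small branch-and-bound trees [8]. None of these results says whether the gap seen in [13] persists in high dimension, or whether a better relaxation could remove it.

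The closest earlier result concerns the Sherrington–Kirkpatrick model without external field. There the basic semidefinite relaxation returns the largest eigenvalue [21]. Bandeira, Kunisky and Wein [2] showed, under a hardness conjecture, that no efficient algorithm certifies a better bound, and sum-of-squares lower bounds were proved in [15]. For synchronization problems with a signal, Javanmard, Montanari and Ricci-Tersenghi [19] predicted the behavior of semidefinite relaxations by the non-rigorous cavity method. In (L0) the relaxation must choose a mean and a variance for each coordinate, and both depend on the data. So the limit of certification is not an eigenvalue bound, and both a formula and a matching algorithm have to be found.

We provide both. Section 2 defines the threshold $\zeta^*$, states the main theorem, and analyzes the scalar problem behind it. Section 3 gives a certifier that attains $\zeta^*$ by solving a bounded number of copies of the relaxation in [13]. Section 4 shows that $\zeta^*$ cannot be exceeded. The idea there is to take the rescaled Bernoulli interpretation literally: we draw such a vector and hide it in the design. Section 5 describes the estimator and gives a condition under which the relaxation in [13] attains $\zeta^*$ as it stands. Only the statement about arbitrary polynomial-time certifiers uses a hardness hypothesis.

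Several techniques are borrowed. We use Gordon's inequality [16, 24] and approximate message passing (AMP) [4, 5, 7]. Hiding a solution by rotating a subspace is from [2]. Disjunctions along eigenvectors appear in [23], and removing large covariance eigenvalues is in the spirit of [3]. Applying a Gaussian comparison after AMP is due to Celentano [9]; see also [10].

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $W_2$ for the quadratic Wasserstein distance. The projection onto a subspace $U$ is $P_U$, and $P_U^\perp=I-P_U$. Scalar functions act entrywise on vectors. "W.h.p." means with probability tending to one as $n\to\infty$. Algorithms work with real numbers. We count solving a semidefinite program, computing a singular value decomposition, sampling from a fixed law, and evaluating a fixed scalar function as polynomial-time steps.

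## 2 The Certification Threshold

Throughout, $X$ has independent $N(0,1/n)$ entries and
$$
y=X\beta^0+\sigma w,\qquad p/n\to\gamma\in(0,\infty).
$$
The vector $w$ is standard Gaussian, $\beta^0$ has independent entries from a law $\pi$ with finite second moment, and $X,w,\beta^0$ are independent. The parameters $\sigma>0$, $\lambda>0$, $\mu\geq 0$ and $\pi$ are fixed. As in [13] the quadratic form should be positive definite, so we require $\mu>0$ when $\gamma\ge1$.

The relaxation of [13] is
$$
\zeta_{SDP}:=\min_{b,B,z}\ \tfrac12\langle X^TX+\mu I,B\rangle-y^TXb+\tfrac12y^Ty+\lambda\sum_iz_i
\quad\text{s.t.}\quad B\succeq bb^T,\ \begin{bmatrix}z_i&b_i\\ b_i&B_{ii}\end{bmatrix}\succeq0\ \ \forall i. \tag{SDP}
$$
Put $S=B-bb^T$ and eliminate $z$. The objective becomes
$$
G(b,B)=\tfrac12\|Xb-y\|^2+\tfrac12\langle X^TX,S\rangle+\sum_i\psi\big(b_i,\sqrt{S_{ii}}\big),
\qquad
\psi(b,v):=\frac{\lambda b^2}{b^2+v^2}+\frac\mu2(b^2+v^2),
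$$
with $\psi(0,0)=0$. The function $\psi$ is lower semicontinuous, and it is convex as a function of $(b,b^2+v^2)$.

To describe stronger relaxations, for $I\subseteq\{1,\dots,p\}$ let
$$
\mathcal M_I=\{(\beta,\beta\beta^T,z):\ \beta\in\mathbb R^I,\ z\in\{0,1\}^I,\ \beta_i(1-z_i)=0\ \ \forall i\}.
$$
Let $(\mathrm{LOC}_r)$ be (SDP) with the added constraints $(b_I,B_{II},z_I)\in\overline{\operatorname{conv}}\,\mathcal M_I$ for all $|I|\le r$. It contains every valid convex inequality on at most $r$ coordinates, including those of [1, 17], and it is exact for $r=p$. Fixing $z_i=0$ in it means deleting coordinate $i$.

We ask two questions.

1. What is the largest lower bound that can be certified in polynomial time?
2. How much must be added to (SDP) to obtain it?

Call random variables $(\theta,Z,\mathsf b,\mathsf v)$ *admissible* if $(\theta,Z)\sim\pi\otimes N(0,1)$, $\mathsf v\ge0$, and $\mathsf b,\mathsf v$ are square integrable. Define
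$$
\tau=\big(\sigma^2+\gamma\mathbf E(\mathsf b-\theta)^2\big)^{1/2},\qquad k_1=\gamma\mathbf E[\mathsf bZ],\qquad
\omega=(\gamma\mathbf E\mathsf v^2)^{1/2},\qquad k_2=\gamma\mathbf E\mathsf v,
$$
and
$$
\Phi(\mathsf b,\mathsf v)=\tfrac12(\tau-k_1)_+^2+\tfrac12(\omega-k_2)_+^2+\gamma\,\mathbf E\,\psi(\mathsf b,\mathsf v). \tag{1}
$$
Here $\mathsf b$ and $\mathsf v^2$ stand for the mean and variance of a typical coordinate, and the three terms correspond to the three terms of $G$. Taking infima over admissible laws, set
$$
\zeta^*=\inf\Phi(\mathsf b,\mathsf v),\qquad \zeta^\circ=\inf\Phi(\mathsf b,0).
$$
The number $\zeta^\circ$ is the usual lower bound that Gordon's inequality gives for (L0).

**Theorem 1.** *For every $\varepsilon>0$ the following hold.*

1. *With suitable parameters, Algorithm 1 is a certifier, solves a number of semidefinite programs bounded independently of $n$, and w.h.p. returns $L$ with $|L/n-\zeta^*|\le\varepsilon$.*
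2. *There is $c>0$ such that w.h.p. $(\mathrm{LOC}_r)$ has value at most $(\zeta^*+\varepsilon)n$ for all $r\le cp$. This holds simultaneously for all ways of fixing at most $cp$ of the variables $z_i$ to $0$ or $1$.*
3. *Under Hypothesis 1 of Section 4, no polynomial-time certifier returns $L\ge(\zeta^*+\varepsilon)n$ w.h.p.*
4. *We have $\zeta^*<\zeta^\circ$, and w.h.p. $\zeta_{L0}\ge(\zeta^\circ-\varepsilon)n$.*

The proof occupies the rest of this section and Sections 3 and 4.

**Corollary 1.** *There are $c,\varepsilon>0$ such that w.h.p. the following holds. Every branch-and-bound tree that branches on the $z_i$, bounds its nodes by $(\mathrm{LOC}_r)$ with $r\le cp$, and proves the bound $\zeta_{L0}-\varepsilon n$, has at least $2^{cp}$ leaves.*

*Proof.* Take $\varepsilon<(\zeta^\circ-\zeta^*)/3$. By parts 2 and 4, no leaf has depth at most $cp$. ∎

### 2.1 Minimizers of the Scalar Problem

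The first lemma says that a rule for the mean that varies too quickly can be improved by turning part of the mean into variance.

**Lemma 1.** *Let $\mathsf b=\eta(\theta+\tau Z)$ and let $\mathsf v$ be a function of $(\theta,Z)$, where $\tau$ is the value associated with $\mathsf b$. Assume that $\eta$ is nondecreasing and not affine, and that $\tau>k_1$. For standard Gaussians $Z,Z'$ with correlation $c\in[0,1]$, independent of $\theta$, put*
$$
\Psi(c)=\tau^{-2}\Big(\sigma^2+\gamma\mathbf E\big[(\eta(\theta+\tau Z)-\theta)(\eta(\theta+\tau Z')-\theta)\big]\Big).
$$
*If $\Phi(\mathsf b,\mathsf v)=\zeta^*$, then $\Psi(c)>c$ on $[0,1)$, the function $\eta$ is locally absolutely continuous, and $\gamma\mathbf E\,\eta'(\theta+\tau Z)^2\le1$.*

*Proof.* The Hermite expansion in $Z$ shows that $\Psi$ is a power series with nonnegative coefficients, with $\Psi(0)>0$ and $\Psi(1)=1$.

Suppose that $\Psi(c)=c$ for some $c\in(0,1)$. Write $Z=\sqrt c\,Z_0+\sqrt{1-c}\,Z_1$ with independent standard Gaussians, and let $\mathbf E_0$ denote expectation given $(\theta,Z_0)$. Define
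$$
\bar{\mathsf b}=\mathbf E_0\mathsf b,\qquad s_1=\mathbf E_0(\mathsf b-\bar{\mathsf b})^2,\qquad s_2=\mathbf E_0\mathsf v^2,\qquad \bar{\mathsf v}=\sqrt{s_1+s_2}.
$$
Then $(\theta,Z_0,\bar{\mathsf b},\bar{\mathsf v})$ is admissible, with $\bar\tau^2=\tau^2\Psi(c)=c\tau^2$ and $\bar k_1=\sqrt c\,k_1$. So the first term of (1) is multiplied by $c$. The third term does not increase, by Jensen's inequality.

For the second term put $\omega_j=(\gamma\mathbf Es_j)^{1/2}$ and $l_j=\gamma\mathbf E\sqrt{s_j}$. We have $\bar\omega=\|(\omega_1,\omega_2)\|$ and $\bar k_2\ge\|(l_1,l_2)\|$, so the triangle inequality gives
$$
(\bar\omega-\bar k_2)_+^2\le(\omega_1-l_1)_+^2+(\omega_2-l_2)_+^2 .
$$
Here $\omega_2=\omega$, $l_2\ge k_2$ and $\omega_1=\sqrt{1-c}\,\tau$. The conditional Cauchy–Schwarz inequality gives $l_1>\gamma\mathbf E[\mathsf bZ_1]=\sqrt{1-c}\,k_1$, strictly because $\eta$ is not affine. Hence $(\omega_1-l_1)_+^2<(1-c)(\tau-k_1)^2$. Adding the three terms gives $\Phi(\bar{\mathsf b},\bar{\mathsf v})<\zeta^*$, a contradiction.

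Thus $\Psi(c)>c$ on $[0,1)$, and so $\Psi'(1-)\le1$. By the Hermite description of the Gaussian Sobolev space, finiteness of $\Psi'(1-)$ implies that $\eta$ agrees almost everywhere with a locally absolutely continuous function, and then $\Psi'(1-)=\gamma\mathbf E\eta'^2$. Since $\eta$ is monotone, the agreement holds everywhere. ∎

**Proposition 1.** *Both infima are attained, and $\zeta^*<\zeta^\circ$. Every minimizing sequence for $\zeta^*$ has a subsequence that converges in $W_2$ to a minimizer. At any minimizer, $\omega>0$, and the numbers $q_1=1-k_1/\tau$ and $q_2=1-k_2/\omega$ satisfy $0<q_2\le q_1\le1$. Moreover $(\mathsf b,\mathsf v)=(\eta(\mathsf h),\nu(\mathsf h))$, where $\mathsf h=\theta+\tau Z$ and*
$$
(\eta(h),\nu(h))=\arg\min_{b\in\mathbb R,\ v\ge0}\ \frac{q_1}2(b-h)^2+\frac{q_2}2(v-\omega)^2+\psi(b,v). \tag{2}
$$
*The function $\eta$ is nondecreasing, Lipschitz and not affine. The function $\nu$ is continuous, bounded, and bounded away from zero. With $\delta(h):=q_2(1-\omega/\nu(h))$ and $(b,v)=(\eta(h),\nu(h))$, all $(b',v')$ satisfy*
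$$
\psi(b',v')\ge\psi(b,v)+q_1(h-b)(b'-b)-\tfrac12\delta(h)\big((b'-b)^2+v'^2-v^2\big). \tag{3}
$$

*Proof. Existence.* Sublevel sets of $\Phi$ have bounded second moments. This is clear if $\mu>0$. If $\gamma<1$ it follows from $k_1\le\sqrt\gamma\,\tau$ and $k_2\le\sqrt\gamma\,\omega$. Along a weakly convergent sequence in a sublevel set, $\mathbf E\mathsf bZ$, $\mathbf E\mathsf b\theta$ and $\mathbf E\mathsf v$ converge by uniform integrability, while $\mathbf E\mathsf b^2$, $\mathbf E\mathsf v^2$ and $\mathbf E\psi$ are lower semicontinuous. So both infima are attained.

*First-order condition.* For now define $q_1,q_2$ with positive parts. Mixtures of admissible laws are admissible. When $\omega>0$, $\Phi$ is a continuously differentiable function of five expectations. Differentiating along mixtures shows that a minimizer minimizes the expectation of the objective in (2), and hence minimizes that objective almost surely. The same holds in the problem for $\zeta^\circ$, with $v$ held at zero.

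In either problem, $q_1=0$ would force $\mathsf b=0$, which gives $q_1=1$. Therefore $q_1>0$. The optimal $b$ in (2) is then nondecreasing in $h$, and unique for all but countably many $h$. So $\mathsf b=\eta(\mathsf h)$ with $\eta$ nondecreasing, and $q_1\le1$.

*The gap.* In the problem for $\zeta^\circ$, $\eta$ is a hard threshold and has a jump. Lemma 1 gives $\zeta^\circ\neq\zeta^*$, so $\zeta^*<\zeta^\circ$. In particular $\omega>0$ at every minimizer for $\zeta^*$. Fix such a minimizer.

*Positivity of $q_2$.* Suppose $q_2=0$. Then $\omega\le k_2\le\omega\sqrt{\gamma\mathbf P(\mathsf v>0)}$, so $\gamma\mathbf P(\mathsf v>0)\ge1$ and $\mu>0$. Now $\min_v\psi(b,v)$ is the reverse Huber penalty. The minimizing $v$ is positive exactly when $0<|b|<\sqrt{2\lambda/\mu}$, where the penalty is linear in $|b|$. So $\eta$ is the proximal map of a convex function, and $\eta'(\mathsf h)=1$ on $\{\mathsf v>0\}$. Gaussian integration by parts gives $k_1/\tau=\gamma\mathbf E\eta'\ge1$, contradicting $q_1>0$.

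*The variance.* For fixed $b$, the objective in (2) is strictly convex in $v^2$, with slope $-\infty$ at zero. Its unique minimizer is positive and satisfies
$$
(q_2-\delta)v=q_2\omega,\qquad\text{where }\ \delta=\frac{2\lambda b^2}{(b^2+v^2)^2}-\mu. \tag{4}
$$
Since $-\mu\le\delta\le\lambda/(2v^2)$, we get
$$
q_2\omega/(q_2+\mu)\le v\le\max\{2\omega,\sqrt{\lambda/q_2}\}.
$$
By uniqueness, $v$ is a continuous function of $b$.

*The mean.* Stationarity in $b$ reads
$$
q_1(h-b)=\frac{2\lambda b}{b^2+v^2}-\delta b=\Big(\mu+\frac{2\lambda v^2}{(b^2+v^2)^2}\Big)b. \tag{5}
$$
By (4) and (5), inequality (3) is the tangent inequality for $\psi$ as a convex function of $(b,b^2+v^2)$. By (5), $\eta(h)/h$ lies in $(0,q_1/(q_1+\mu))$ and tends to the right endpoint as $|h|\to\infty$. So $\eta$ is not affine, and Lemma 1 applies. In particular $\eta$ and $\nu$ are continuous.

Write (3) at $h$ and at $h'$, each evaluated at the other minimizer, and add. Since $\delta$ increases with $\nu$, we obtain
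$$
q_1(h'-h)(b'-b)\ge\big(q_1-\tfrac12(\delta(h)+\delta(h'))\big)(b'-b)^2. \tag{6}
$$
Put $J=\eta'(\mathsf h)$ and $\rho=\mathsf v/\omega$. Then (6) gives $q_1(J-1)\le\delta J$, that is,
$$
q_1(J\rho-\rho)\le q_2(J\rho-J).
$$
Since $\gamma\mathbf EJ=1-q_1$ and $\gamma\mathbf E\rho=1-q_2$, taking expectations yields $(q_1-q_2)(1-\gamma\mathbf EJ\rho)\ge0$. Also $\gamma\mathbf EJ^2\le1=\gamma\mathbf E\rho^2$, so either $\gamma\mathbf EJ\rho<1$ or $J=\rho$. In both cases $q_1\ge q_2$. As $\sup\delta<q_2$, (6) now shows that $\eta$ is Lipschitz.

Finally, $\tau>k_1$ and $\omega>k_2$ at the weak limit of a minimizing sequence. A loss of second moment in the limit would therefore give a value below $\zeta^*$. So the convergence holds in $W_2$. ∎

Thus a minimizer is determined by the four numbers $(\tau,\omega,q_1,q_2)$, whose definitions become four scalar equations after substituting (2).

### 2.2 Gaussian Comparison and Message Passing

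We use three known results, together with standard concentration inequalities [25].

**Gordon's inequality** [16, 24]. Let $u$ and $x$ range over compact sets. Let $a(u)\in\mathbb R^p$, $c(x)\in\mathbb R^n$ and $\phi(u,x)\in\mathbb R$ be continuous, and let $g\in\mathbb R^n$, $\xi\in\mathbb R^p$ be independent standard Gaussian vectors. For every $t$,
$$
\mathbf P\Big(\min_u\max_x\ c^TXa+\phi<t\Big)\le2\,\mathbf P\Big(\min_u\max_x\ \frac{\|a\|\,g^Tc+\|c\|\,\xi^Ta}{\sqrt n}+\phi\le t\Big).
$$
No convexity is required.

**Conditioning** [4, 7]. Suppose that finitely many products $Xu$ and $X^Tm$ are revealed, each vector being chosen from the earlier answers and from randomness independent of $X$. Let $U$ and $W$ be the spans of the vectors $u$ and $m$. Given all this information, $P_W^\perp XP_U^\perp$ has the law of $P_W^\perp\tilde XP_U^\perp$ for an independent copy $\tilde X$ of $X$.

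**State evolution** ([5, Theorem 1 and Corollary 2], specialized). Let $a\in\mathbb R^p$ be independent of $(X,w)$, with empirical law converging almost surely in $W_2$ to that of $\mathsf a$. Let $f(a,z)$ be continuous, of at most linear growth, and uniformly Lipschitz in $z$. For $\sigma\ge0$ put $\tau^2=\sigma^2+\gamma\mathbf Ef(\mathsf a,Z)^2>0$ and $k=\gamma\mathbf E[Zf(\mathsf a,Z)]$. Starting from $m^{-1}=0$ and an independent standard Gaussian $\xi^0$, define
$$
e^t=f(a,\xi^t),\qquad g^t=Xe^t-km^{t-1},\qquad m^t=\frac{\sigma w-g^t}{\tau},\qquad \xi^{t+1}=X^Tm^t+\frac{e^t}{\tau}. \tag{7}
$$
For any fixed number of steps, the empirical laws of $(a,\xi^0,\xi^1,\dots)$ and $(w,g^0,g^1,\dots)$ converge in $W_2$, in probability. The limits $Z_t$ of the $\xi^t$ are jointly Gaussian, standard, and independent of $\mathsf a$. The variable $Z_0$ is independent of the others, and $\mathbf EZ_{s+1}Z_{t+1}=\lim (m^s)^Tm^t/n$. The limits of the $g^t$ are centered and jointly Gaussian, independent of that of $w$, with covariances $\lim(e^s)^Te^t/n$.

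Fix a minimizer from Proposition 1. Run (7) with $a=\beta^0$ and $f(\theta,z)=\eta(\theta+\tau z)-\theta$, so that $k=k_1$. Put
$$
h^t=\beta^0+\tau\xi^t,\qquad b^t=\eta(h^t),\qquad r^t=y-Xb^t.
$$
We write $o_N(1)$ for a quantity that is w.h.p. bounded in absolute value by a number tending to zero as the iteration count $N$ grows.

**Lemma 2.** *We have $r^N=\tau m^N-k_1m^{N-1}$, and*
$$
\frac{\|m^N-m^{N-1}\|^2}{n}=o_N(1),\qquad \frac{\|r^N\|^2}n=(\tau-k_1)^2+o_N(1),\qquad \frac{\|X^Tr^N-q_1(h^N-b^N)\|^2}{n}=o_N(1).
$$
*For fixed $N$, the limiting Gram matrices of $(m^t/\sqrt n)_{t\le N}$ and $(e^t/\sqrt n)_{t\le N}$ are positive definite.*

*Proof.* The formula for $r^N$ follows from (7). By state evolution, $\mathbf EZ_sZ_t=c_s$ for $s<t$, where $c_0=0$ and $c_{s+1}=\Psi(c_s)$. Since $\Psi$ is strictly increasing, Lemma 1 gives $c_s<1$ and $c_s\uparrow1$. So consecutive iterates of $\xi$, $e$ and $m$ differ by $o_N(1)\sqrt n$. The three estimates follow, using $X^Tm^t=\xi^{t+1}-e^t/\tau$ for the last.

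The first Gram matrix is $(c_{\min(s,t)+1})_{s,t}$ plus a positive diagonal matrix. The second is $(\tau^2c_{\min(s,t)+1}-\sigma^2)_{s,t}$ plus a positive diagonal matrix. A matrix $(d_{\min(s,t)})_{s,t}$ with $d$ nonnegative and nondecreasing is positive semidefinite. ∎

## 3 Attaining the Threshold by Branching on Eigenvectors

The second term of (1) is the cost of a covariance matrix $S$ that has no eigenvalue of order $n$. The algorithm removes such eigenvalues by branching.

Fix $K$ so that w.h.p.
$$
X^TX+\mu I\succeq K^{-1}I,\qquad\|X\|\le K,\qquad\|y\|^2\le Kn. \tag{8}
$$
Under (8),
$$
G(b,B)-\tfrac12\|y\|^2\ge\frac{\operatorname{tr}B}{2K}-K^{3/2}\sqrt{n\operatorname{tr}B}.
$$
So there is $R=R(K)$ such that $G(b,B)\le\frac12\|y\|^2+n$ implies $\operatorname{tr}B\le R^2n$. Put
$$
\mathcal C_0=\{(b,B):B\succeq bb^T,\ \operatorname{tr}B\le R^2n\},\qquad \|(b,B)\|_*^2=\frac{\|b\|^2}n+\frac{\|B\|_F^2}{n^2}.
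$$
On $\mathcal C_0$ this squared norm is at most $R_1:=R^2+R^4$.

> **Algorithm 1** (parameters $\alpha,\vartheta>0$)
>
> 1. If (8) fails, return $L=0$. Otherwise start with the node $\mathcal C_0$.
> 2. At a nonempty node $\mathcal C$, let $(b,B)$ minimize $G/n+\alpha\|\cdot\|_*^2$ over $\mathcal C$. Call the minimum $\operatorname{val}(\mathcal C)$, and put $S=B-bb^T$.
> 3. If $\operatorname{val}(\mathcal C)>\|y\|^2/(2n)$ or $\|S\|\le\vartheta n$, declare $\mathcal C$ a leaf.
> 4. Otherwise let $u$ be a top unit eigenvector of $S$. Cover $[-R,R]$ by $\lceil 2R/\sqrt\vartheta\rceil$ intervals $[a,a']$ of length $\sqrt\vartheta$. For each interval create a child by adding the constraint
> $$u^TBu/n-(a+a')\,u^Tb/\sqrt n+aa'\le0.$$
> 5. Among all leaves take one of least value. Return its solution $(\hat b,\hat B)$ and $L=n(\operatorname{val}-\alpha R_1)$.

**Proposition 2.** *Algorithm 1 is a certifier, and its number of nodes is bounded in terms of $K,\alpha,\vartheta$. Under (8), the matrix $\hat S=\hat B-\hat b\hat b^T$ satisfies $\|\hat S\|\le\vartheta n$, and*
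$$
G(\hat b,\hat B)-\alpha R_1n\le L\le G(\hat b,\hat B).
$$

*Proof.* A point $(\beta,\beta\beta^T)$ satisfies the constraint in step 4 exactly when $u^T\beta/\sqrt n\in[a,a']$. So every such point of $\mathcal C_0$ lies in a leaf. Applied to an optimal solution of (L0), this gives $L\le\zeta_{L0}$. Applied to $\beta=0$, it shows that the best leaf has value at most $\|y\|^2/(2n)$, so $\|\hat S\|\le\vartheta n$. The bounds on $L$ follow from its definition.

Let $(b,B)$ and $(b',B')$ be the solutions at a node and at one of its children, and put $m=u^Tb'/\sqrt n$. The new constraint gives $u^TS'u/n\le(m-a)(a'-m)\le\vartheta/4$, whereas $u^TSu/n>\vartheta$. Therefore
$$
\tfrac34\vartheta\le(1+2R)\,\|(b',B')-(b,B)\|_* .
$$
By strong convexity, the value of the child exceeds that of the parent by at least $\alpha\big(3\vartheta/(4+8R)\big)^2$. Values of internal nodes lie in $[0,K/2]$. So the depth is bounded, as is the number of children per node. ∎

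**Lemma 3.** *For every $\varepsilon>0$ there is $\vartheta>0$ such that w.h.p. every $S\succeq0$ with $\operatorname{tr}S\le R^2n$ and $\|S\|\le\vartheta n$ satisfies*
$$
\frac1n\langle X^TX,S\rangle\ge\Big(\frac{\|v\|}{\sqrt n}-\frac1n\sum_iv_i\Big)_+^2-\varepsilon,\qquad\text{where } v_i=\sqrt{S_{ii}}.
$$

*Proof.* Fix a small $a>0$. Add a diagonal matrix to $S$ so that each $v_i$ increases to the next larger multiple of $a$. Under (8) both sides change by $O(a)$, and for large $n$ the new matrix has norm at most $2\vartheta n$. The new vectors $v$ have $\sum_i v_i=O(n)$, so they lie in a deterministic set $\mathcal V$ of at most $e^{C(a)n}$ vectors.

Fix $v\in\mathcal V$. In this proof write $\omega=\|v\|/\sqrt n$ and $k=\sum_iv_i/n$. We may assume $\omega>k$. Put
$$
q=1-k/\omega,\qquad\rho_i=v_i/\omega,\qquad D=q\operatorname{diag}(1-1/\rho_i).
$$
We claim that $X^TX\succeq D-o(1)I$ with probability $1-o(1)$, where both error terms are uniform in $v$.

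Apply Gordon's inequality to $\|Xu\|-(u^TDu)_+^{1/2}$ over unit vectors $u$. It replaces $\|Xu\|$ by $(\|g\|+\xi^Tu)_+/\sqrt n$. Since $\sum_i\rho_i^2=n$, the variable $\sum_i\rho_i\xi_i^2/n$ has mean $1-q$ and variance $2/n$. The $\rho_i$ are bounded below. So by Cauchy–Schwarz the replacement is at least $(1-s)_+-o(1)$, where $s^2=(1-q)\sum_iu_i^2/\rho_i$. Finally
$$
(1-s)_+^2\ge q\Big(1-\frac{s^2}{1-q}\Big)=u^TDu.
$$
For $s\le1$ this is Cauchy–Schwarz, and for $s>1$ the right side is negative. The claim follows.

Now let $f_v(X)$ be the infimum of $\|XS^{1/2}\|_F/\sqrt n$ over $S\succeq0$ with $S_{ii}=v_i^2$ and $\|S\|\le2\vartheta n$. For these matrices $\langle D,S\rangle/n=(\omega-k)^2$. So the claim shows that the median of $f_v$ is at least $\omega-k-o(1)$.

The function $f_v$ is $\sqrt{2\vartheta}$-Lipschitz in the Frobenius norm. By Gaussian concentration it falls $t$ below its median with probability at most $\exp(-nt^2/(4\vartheta))$. Choose $a$ and $t$ small in terms of $\varepsilon$, then choose $\vartheta<t^2/(8C(a))$, and take a union bound over $\mathcal V$. ∎

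For $b\in\mathbb R^p$ and $v\in\mathbb R_+^p$ define
$$
\Phi_n(b,v)=\frac{\|Xb-y\|^2}{2n}+\frac12\Big(\frac{\|v\|}{\sqrt n}-\frac1n\sum_iv_i\Big)_+^2+\frac1n\sum_i\psi(b_i,v_i).
$$
Let $\mathcal P^*$ be the set of laws of $(\theta,\mathsf b,\mathsf v)$ at minimizers of $\Phi$.

**Lemma 4.** *For every $\varepsilon>0$ there is $\varepsilon'>0$ such that w.h.p. the following hold whenever $\|b\|^2+\|v\|^2\le R^2n$.*

1. *$\Phi_n(b,v)\ge\zeta^*-\varepsilon$ and $\Phi_n(b,0)\ge\zeta^\circ-\varepsilon$.*
2. *If $\Phi_n(b,v)\le\zeta^*+\varepsilon'$, the empirical law of $(\beta^0,b,v)$ is within $W_2$-distance $\varepsilon$ of $\mathcal P^*$.*

*Proof.* Condition on $\beta^0$. The vector $Xb-y$ is the product of the Gaussian matrix $[X,\ w/\sqrt n]$ and the vector $(b-\beta^0,-\sigma\sqrt n)$. Use $\frac12\|r\|^2\ge\max_x(x^Tr-\frac12\|x\|^2)$, with $x$ in a ball of radius $C\sqrt n$ for a large constant $C$, and apply Gordon's inequality. The lower semicontinuous penalty is handled by adding an epigraph variable to $(b,v)$. The first term of $\Phi_n$ is replaced, uniformly up to $o(1)$, by
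$$
\frac12\Big(\sqrt{\sigma^2+\|b-\beta^0\|^2/n}+\xi^Tb/n\Big)_+^2 .
$$

The empirical law of $(\beta^0,-\xi)$ tends to $\pi\otimes N(0,1)$ in $W_2$. Couple these two laws optimally and carry along $(b_i,v_i)$. This produces an admissible law whose value of $\Phi$ equals the auxiliary objective up to a uniform $o(1)$. It has $\mathsf v=0$ if $v=0$. Part 1 follows.

For part 2, apply the same comparison to the compact set of $(b,v)$ whose empirical law is at distance at least $\varepsilon$ from $\mathcal P^*$. The associated admissible laws are at distance at least $\varepsilon/2$. By Proposition 1, their values exceed $\zeta^*$ by a fixed positive amount. ∎

*Proof of Theorem 1, part 4 and the lower bound in part 1.* An optimal $\beta$ in (L0) satisfies $\|\beta\|^2\le R^2n$ and $\zeta_{L0}=n\Phi_n(\beta,0)$. So part 4 follows from Lemma 4 and Proposition 1.

Put $\hat v_i=\hat S_{ii}^{1/2}$. For small $\alpha$ and $\vartheta$, Proposition 2 and Lemmas 3 and 4 give w.h.p.
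$$
L/n\ge G(\hat b,\hat B)/n-\varepsilon/3\ge\Phi_n(\hat b,\hat v)-2\varepsilon/3\ge\zeta^*-\varepsilon.\qquad∎
$$

## 4 The Limit of Certification via Quiet Planting

For $b\ne0$ and $v>0$, let $\mathcal L(b,v)$ be the law of
$$
\chi=\begin{cases}v/b&\text{with probability }b^2/(b^2+v^2),\\-b/v&\text{with probability }v^2/(b^2+v^2).\end{cases}
$$
It has mean zero and variance one. The variable $b+v\chi$ takes the values $(b^2+v^2)/b$ and $0$. It is the rescaled Bernoulli variable of [13], and its expected penalty in (L0) is exactly $\psi(b,v)$.

Consider the following testing problem. Fix $\kappa,s\in(0,1)$, two-point laws $\mathcal L_1,\dots,\mathcal L_J$ with mean zero and variance one, and positive fractions $f_1,\dots,f_J$ with sum one. Split $p$ rows into blocks of sizes $p_j=f_jp+O(1)$, and let $d=\lfloor\kappa p\rfloor$.

- Under the *null* law, $H\in\mathbb R^{p\times d}$ is standard Gaussian.
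- Under the *planted* law, $H=H_0(I-aa^T)+(\sqrt{1-s^2}\,\chi+sg)a^T$. Here $H_0$ and $g$ are standard Gaussian, $a$ is a uniform unit vector, and the entries of $\chi$ in block $j$ have law $\mathcal L_j$, all independently.

**Hypothesis 1.** *For every such choice of constants, no randomized polynomial-time test distinguishes the two laws with error probabilities tending to zero.*

For $J=1$ this is non-Gaussian component analysis [12, 20] with a number of samples linear in the dimension. It is closely related to the subspace problem underlying [2]. The noise $s>0$ is there to exclude lattice methods [26]. Proposition 3 below shows that polynomials of degree up to $cp$ cannot separate the two laws.

### 4.1 The Planting Construction

Fix $\varepsilon\in(0,1)$ and a minimizer of $\Phi$. We turn $H$ into a regression instance $(X',y)$. The constants of the testing problem are chosen along the way. Constants in $O(\varepsilon)$ depend only on the model and the minimizer.

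**Step 1: means and variances.** Draw $(X,\beta^0,w)$ from the model and run the iteration of Lemma 2. Choose $N$ so that w.h.p. $\|r^N\|^2/n\le(\tau-k_1)^2+\varepsilon$. Put
$$
U=\operatorname{span}(\beta^0,e^0,\dots,e^N),\qquad W=\operatorname{span}(m^0,\dots,m^N).
$$
Then $b^N\in U$ and $r^N\in W$.

Approximate $(\eta(\mathsf h),\nu(\mathsf h))$ within $\varepsilon$ in $L^2$ by a function that is constant on each of $J$ intervals. Choose its values $(b_{(j)},v_{(j)})$ with $b_{(j)}\ne0$ and $v_{(j)}$ in the range of $\nu$. Let $f_j$ be the probability that $\mathsf h$ lies in interval $j$, and let $\mathcal L_j=\mathcal L(b_{(j)},v_{(j)})$.

Assign coordinate $i$ to the interval containing $h_i^N$. Reassign as few coordinates as possible, which is $o(p)$ w.h.p., so that block $j$ has size $p_j$. Permute the rows of $H$ and $\chi$ to match the blocks. Let $\bar b,\bar v\in\mathbb R^p$ hold the block values, let $V=\operatorname{diag}(\bar v)$, and let $\bar\omega,\bar k$ be the limits of $\|\bar v\|/\sqrt n$ and $\sum_i\bar v_i/n$. W.h.p.,
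$$
\|\bar b-b^N\|=O(\varepsilon)\sqrt n,\qquad \frac1n\sum_i\psi(\bar b_i,\bar v_i)=\gamma\mathbf E\psi(\mathsf b,\mathsf v)+O(\varepsilon),\qquad\bar\omega-\bar k=\omega-k_2+O(\varepsilon). \tag{9}
$$

**Step 2: a subspace of cheap fluctuations.** Let $\tilde X$ be an independent copy of $X$. Run (7) with this matrix, with $\sigma=0$, $a=\bar v$ and $f(v,z)=vz$. Mark the iterates with tildes. The iteration is linear, so
$$
\frac1{\sqrt{N'}}\sum_{t=1}^{N'}\tilde\xi^t=M\tilde\xi^0
$$
for a matrix $M$ determined by $\tilde X$ and $V$. For fixed $N'$, its norm is bounded w.h.p.

In this state evolution the correlation map is the identity and the initial correlation is zero. So distinct $\tilde\xi^t$ are asymptotically independent, and the $\tilde m^t/\sqrt n$ are asymptotically orthonormal. Also $\tilde XV\tilde\xi^t=-\bar\omega\,\tilde m^t+\bar k\,\tilde m^{t-1}$. Quadratic forms in $\tilde\xi^0$ with bounded matrices are within $o(n)$ of their traces. Writing $M_j$ for the rows of $M$ in block $j$, we conclude that in probability
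$$
\frac{\|M_j\|_F^2}{p_j}\to1,\qquad\frac{\|\tilde XVM\|_F^2}{n}\to(\bar\omega-\bar k)^2+\frac{2\bar\omega\bar k}{N'}. \tag{10}
$$
Take $N'\ge1/\varepsilon$, and set $Y=M\Gamma$ with $\Gamma\in\mathbb R^{p\times d}$ an independent standard Gaussian matrix.

**Step 3: rotation.** Assume $\kappa<\min_jf_j$. For each block, choose $O_j$ uniformly among the orthogonal matrices that take the polar factor of $Y_j$ to the polar factor of $H_j$. Let $O$ be block diagonal with these blocks, and put $\hat X=\tilde XO^T$.

**Step 4: splicing.** Return $y=X\beta^0+\sigma w$ and
$$
X'=X+P_W^\perp(\hat X-X)P_U^\perp .
$$

**Lemma 5.** *Under the null law, $(X',y)$ has the law of $(X,y)$. If $\kappa$ is small enough, then under either law, w.h.p.,*
$$
\|\hat XVH\|^2\le n\big((\omega-k_2)^2+O(\varepsilon)\big).
$$

*Proof.* Under the null law, condition on everything drawn in Steps 1 and 2. The polar factors of the $H_j$ are independent and uniform, so the $O_j$ are independent Haar matrices. Thus, given Step 1, $O$ is independent of $\tilde X$, and $\hat X$ is a fresh copy of $X$. Since $\beta^0\in U$, the conditioning result of Section 2.2 gives the first assertion.

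If $A$ has bounded norm and is independent of $\Gamma$, then Bernstein's inequality and a net give $\|\Gamma^TA^TA\Gamma-\|A\|_F^2I\|\le C\sqrt\kappa\,p$ w.h.p. In this proof $C$ may depend on all earlier choices, but not on $\kappa$ or $s$. By (9) and (10),
$$
\|Y_j^TY_j/p_j-I\|\le C\sqrt\kappa,\qquad\|\tilde XVY\|^2\le n\big((\omega-k_2)^2+O(\varepsilon)+C\sqrt\kappa\big).
$$
Under either law, given $a$, the rows of $H_j$ are independent, isotropic and subgaussian. So $\|H_j^TH_j/p_j-I\|\le C\sqrt\kappa$ w.h.p., and hence $\|OY-H\|\le C\sqrt{\kappa p}$. The matrices $O$ and $V$ commute, so
$$
\|\hat XVH\|\le\|\tilde XVY\|+C\sqrt{\kappa p}.
$$
Now take $\kappa$ small. ∎

### 4.2 Local Convexifications

*Proof of Theorem 1, part 2.* Take $H$ from the null law. By Lemma 5 it suffices to give a feasible point for the instance $(X',y)$. Put
$$
S=\frac{1+\varepsilon}{d}\,VHH^TV,\qquad B=\bar b\bar b^T+S,\qquad z_i=\frac{\bar b_i^2}{\bar b_i^2+\bar v_i^2}.
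$$
By the restricted isometry property of Gaussian matrices, there is $c>0$ such that w.h.p. $S_{II}\succeq V_{II}^2$ for all $|I|\le cp$. Also $\|S\|$ is bounded, and $\operatorname{tr}S=(1+\varepsilon+o(1))\|\bar v\|^2$.

Independent variables $\bar b_i+\bar v_i\chi_i$ show that $(\bar b_I,\ \bar b_I\bar b_I^T+V_{II}^2,\ z_I)\in\operatorname{conv}\mathcal M_I$. Every $(0,uu^T,0)$ is a recession direction of the closed hull. To see this, mix in the points $(\pm u/\sqrt t,\ uu^T/t,\ \mathbf 1)$ with weight $t/2$ each and let $t\to0$. So $(\bar b,B,z)$ is feasible for $(\mathrm{LOC}_r)$ whenever $r\le cp$.

The matrix $X'-\hat X$ has bounded rank and bounded norm. Therefore
$$
\|X'VH\|_F/\sqrt d\le\|\hat XVH\|+O(1).
$$
Also $y-X'b^N=r^N$. By (9) and Lemma 5, the objective value is at most
$$
n\Big(\tfrac12(\tau-k_1)^2+\tfrac12(\omega-k_2)^2+\gamma\mathbf E\psi(\mathsf b,\mathsf v)+O(\varepsilon)\Big)=n\big(\zeta^*+O(\varepsilon)\big).
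$$

Raising a variable $z_i$ to one preserves feasibility and costs at most $\lambda$. Deleting coordinates also preserves feasibility. The numbers $\bar b_i$, $S_{ii}$ and $\|X'\|$ are bounded, so deleting at most $cp$ coordinates changes $\|X'\bar b-y\|$ and $\|X'S^{1/2}\|_F$ by at most $C\sqrt{cp}$. Decrease $c$ so that these costs total at most $\varepsilon n$, and rescale $\varepsilon$. ∎

*Proof of the upper bound in Theorem 1, part 1.* Use the same instance and the same point, for which $G(\bar b,B)\le n(\zeta^*+O(\varepsilon))$. Let $P$ project onto the orthogonal complement of all branching directions used by Algorithm 1, and put $B'=\bar b\bar b^T+PSP$.

The matrix $S-PSP$ has bounded rank and norm. The entries of $\bar b$ are bounded away from zero, so $\psi(\bar b_i,\sqrt s)$ is uniformly Lipschitz in $s\ge0$. Hence $G(\bar b,B')=G(\bar b,B)+O(1)$.

Since $\zeta^*\le\Phi(0,0)=\lim\|y\|^2/(2n)$, the point $(\bar b,B')$ lies in $\mathcal C_0$ for small $\varepsilon$. It satisfies the same branching constraints as $(\bar b,\bar b\bar b^T)$, so it lies in a leaf. Therefore $L\le G(\bar b,B')$. The accuracy of the construction can be chosen independently of $\alpha$ and $\vartheta$, so $L\le(\zeta^*+o(1))n$. ∎

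### 4.3 Arbitrary Polynomial-Time Certifiers

*Proof of Theorem 1, part 3.* Take $H$ from the planted law with $s=\varepsilon$. We show that $\beta=\bar b+V\chi$ is a good solution of (L0) for the data $(X',y)$.

Given Step 1, the entries of $\chi$ are independent, centered and bounded. By the law of large numbers,
$$
\tfrac\mu2\|\beta\|^2+\lambda\|\beta\|_0=\sum_i\psi(\bar b_i,\bar v_i)+o(n).
$$
For the same reason, $\|P_UV\chi\|$ and $\|P_WXV\chi\|$ are bounded in probability. Thus $X'V\chi-P_W^\perp\hat XV\chi$ is bounded in probability. Since $y-X'b^N=r^N\in W$,
$$
\|y-X'(b^N+V\chi)\|^2\le\|r^N\|^2+\|\hat XV\chi\|^2+o(n).
$$
Finally $\|\chi-Ha\|=O(\varepsilon)\sqrt n$, so $\|\hat XV\chi\|\le\|\hat XVH\|+O(\varepsilon)\sqrt n$. With (9) and Lemma 5, this gives w.h.p.
$$
\zeta_{L0}(X',y)\le n\big(\zeta^*+O(\varepsilon)\big).
$$

Suppose that a polynomial-time certifier returns $L\ge(\zeta^*+\varepsilon_0)n$ w.h.p. in the regression model. Carry out the construction with $\varepsilon$ much smaller than $\varepsilon_0$, and run the certifier on $(X',y)$. Under the null law its output is at least $(\zeta^*+\varepsilon_0)n$ w.h.p., by Lemma 5. Under the planted law its output is smaller w.h.p., because it never exceeds $\zeta_{L0}(X',y)$. This contradicts Hypothesis 1. ∎

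The following evidence for Hypothesis 1 uses the standard low-degree calculation; compare [2, 20].

**Proposition 3.** *There is $c>0$ such that, uniformly over polynomials $F$ of degree at most $cp$,*
$$
\mathbf E_{\rm planted}F(H)\le(1+o(1))\big(\mathbf E_{\rm null}F(H)^2\big)^{1/2}.
$$

*Proof.* Let $\mathrm{He}_j$ be the orthonormal Hermite polynomials, and let $H_i$ now denote row $i$. Given $a$, the likelihood ratio is
$$
\prod_i\sum_j\alpha_{ij}\mathrm{He}_j(H_ia),\qquad \alpha_{ij}=(1-s^2)^{j/2}\,\mathbf E\,\mathrm{He}_j(\chi_i).
$$
We have $\alpha_{i0}=1$ and $\alpha_{i1}=\alpha_{i2}=0$. All $\alpha_{ij}$ are bounded by a constant, by Cramér's inequality for Hermite functions.

Let $a'$ be an independent copy of $a$. The projection of the likelihood ratio onto degree at most $cp$ has squared norm
$$
\sum_{t\le cp}\mathbf E(a^Ta')^t\sum_{j_1+\dots+j_p=t}\ \prod_i\alpha_{ij_i}^2 .
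$$
A nonzero term has at most $t/3$ nonzero indices $j_i$, so the inner sum is at most $C^t(p/t)^{t/3}$. Also $\mathbf E(a^Ta')^t\le(t/d)^{t/2}$. The total is at most
$$
1+\sum_{3\le t\le cp}\big(C'(t/p)^{1/6}\big)^t,
$$
which is $1+o(1)$ for small $c$. Cauchy–Schwarz completes the proof. ∎

## 5 The Estimator and the Root Node

Dong, Chen and Linderoth left the statistical accuracy of their relaxation for future work. For the output of Algorithm 1 it is described by the scalar rule (2).

**Theorem 2.** *For every $\varepsilon>0$ and all sufficiently small $\alpha,\vartheta$, w.h.p. the empirical law of $(\beta_i^0,\hat b_i,\hat S_{ii}^{1/2})$ is within $W_2$-distance $\varepsilon$ of the law of*
$$
\big(\theta,\ \eta(\theta+\tau Z),\ \nu(\theta+\tau Z)\big)
$$
*for some minimizer of $\Phi$. For that minimizer, $\|\hat b-\beta^0\|^2/n=\tau^2-\sigma^2+O(\varepsilon)$.*

*Proof.* Let $\varepsilon'$ be as in Lemma 4. Lemma 3, Proposition 2 and the upper bound on $L$ give $\Phi_n(\hat b,\hat v)\le\zeta^*+\varepsilon'$ for small $\alpha,\vartheta$. Apply part 2 of Lemma 4. ∎

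In particular, $\tau^2$ is the limiting squared prediction error on a new observation.

We now ask when branching can be omitted. At a minimizer put $\rho=\mathsf v/\omega$ and $\mathsf e=(\mathsf b-\theta)/\tau$, and define
$$
A_1=\gamma\mathbf E[\rho(Z^2-1)],\qquad A_2=\gamma\mathbf E[\rho Z\mathsf e],\qquad A_3=\gamma\mathbf E[\rho\,\mathsf e^2]>0.
$$

**Theorem 3.** *Suppose that for some minimizer and some $s\in\mathbb R$,*
$$
(1+sA_2)^2\ge A_3\big((1+s)^2+s^2A_1\big). \tag{11}
$$
*Then $\zeta_{SDP}/n\to\zeta^*$ in probability. In particular this holds if $A_3\le1$.*

*Proof.* The upper bound is part 2 of Theorem 1. For the lower bound, run the iteration of Lemma 2 and put $D=\operatorname{diag}(\delta(h^N))$. We first show that
$$
X^TX\succeq D-o_N(1)I. \tag{12}
$$

In this proof write $(u,u')=u^Tu'/n$ and $|u|^2=(u,u)$, in both $\mathbb R^p$ and $\mathbb R^n$. Let $U=\operatorname{span}(e^0,\dots,e^N)$ and $W=\operatorname{span}(m^0,\dots,m^N)$. For $|u|=1$ and $|x|\le3+|s|$, write
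$$
P_Uu=\sum_ta_te^t,\qquad P_Wx=\sum_ta'_tm^t.
$$
For fixed $N$ these coefficients are bounded, by Lemma 2.

Condition on the iteration, and apply Gordon's inequality to the block $P_W^\perp XP_U^\perp$ in
$$
|Xu|^2-(u,Du)\ge\max_x\ 2(x,Xu)-|x|^2-(u,Du).
$$
By (7), the part of $(x,Xu)$ fixed by the conditioning is
$$
\sum_ta_t(x,g^t)+k_1\sum_ta_t(x,m^{t-1})+\sum_ja'_j(\xi^{j+1},u)-\sum_{j,t}a'_ja_t(\xi^{j+1},e^t).
$$
State evolution gives $(\xi^{j+1},e^t)=k_1(m^j,m^{t-1})+o(1)$, so the second and fourth sums cancel up to $o(1)$. The auxiliary objective is therefore, uniformly up to $o(1)$,
$$
\Lambda=2(x,g_u)+2(u,\xi_x)-|x|^2-(u,Du),
$$
where
$$
g_u=\sum_ta_tg^t+|P_U^\perp u|\,g,\qquad \xi_x=\sum_ta_t'\xi^{t+1}+|P_W^\perp x|\,\xi .
$$

Put $e=e^N/\tau$ and $\varphi=(u,e)$, and let $\approx$ denote equality up to a uniform $o_N(1)$. State evolution gives $|g_u|\approx1$ and $(g_u,m^N)\approx-\varphi$. Choose
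$$
x=q_2\big(g_u+(1+s)\varphi\,m^N\big).
$$
Then
$$
(x,m^{N-1})\approx(x,m^N)\approx q_2s\varphi,\qquad 2(x,g_u)-|x|^2/q_2\approx q_2-q_2(1+s)^2\varphi^2 .
$$

The limit of $\xi_x$ is Gaussian with variance $|x|^2$. It is independent of $\theta$, and its covariance with $Z_N$ is $(x,m^{N-1})$. Let $E=\operatorname{diag}(\nu(h^N)/\omega)$, so that $D=q_2(I-E^{-1})$. Since $\gamma\mathbf E\rho=1-q_2$,
$$
(\xi_x,E\xi_x)\approx(1-q_2)|x|^2+q_2^2s^2\varphi^2A_1,\qquad(e,E\xi_x)\approx q_2s\varphi A_2,\qquad(e,Ee)\approx A_3 .
$$
Complete the square with $u'=u+E\xi_x/q_2$:
$$
\Lambda=2(x,g_u)-|x|^2-q_2-\frac{(\xi_x,E\xi_x)}{q_2}+q_2(u',E^{-1}u').
$$
By Cauchy–Schwarz, $(u',E^{-1}u')\ge(u',e)^2/(e,Ee)\approx\varphi^2(1+sA_2)^2/A_3$. Substituting,
$$
\Lambda\ge q_2\varphi^2\Big(\frac{(1+sA_2)^2}{A_3}-(1+s)^2-s^2A_1\Big)-o_N(1).
$$
By (11) the first term is nonnegative, which proves (12).

Now let $(b,B)\in\mathcal C_0$ be optimal for (SDP), and put $\Delta=b-b^N$ and $v=\nu(h^N)$. Summing (3) over the coordinates gives
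$$
\begin{aligned}
G(b,B)\ge{}&\tfrac12\|r^N\|^2+\tfrac12v^TDv+\sum_i\psi(b_i^N,v_i)\\
&-\big(X^Tr^N-q_1(h^N-b^N)\big)^T\Delta+\tfrac12\langle X^TX-D,\ \Delta\Delta^T+S\rangle .
\end{aligned}
$$
We have $v^TDv/n\to q_2(\omega^2-\omega k_2)=(\omega-k_2)^2$, so the first line equals $n(\zeta^*+o_N(1))$. By Lemma 2 and (12), the second line is at least $-n\,o_N(1)$. Let $N\to\infty$. The last assertion of the theorem is the case $s=0$. ∎

Condition (11) involves only scalar integrals. It can be verified by hand for tall designs, and for strong signals at every aspect ratio $\gamma<1$.

**Proposition 4.** *Let $\mu=0$ and $\gamma<1$. Every minimizer has $A_3\le1$ in each of the following cases.*

1. *The law $\pi$ is arbitrary, and $\gamma^{1/4}\big(3^{1/4}+\sigma^{-1}\sqrt{2\lambda/(1-\sqrt\gamma)}\big)\le1$.*
2. *$\lambda\ge M\sigma^2$ and $\pi$ is supported on $\{0\}\cup\{|\theta|\ge M\lambda/\sigma\}$, where $M$ is a sufficiently large constant depending only on $\gamma$.*

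*Proof.* We have $q_1\ge q_2\ge1-\sqrt\gamma$ and $0\le\delta<q_2$. Put $t=\sqrt{2\lambda\delta}=2\lambda|b|/(b^2+v^2)$. By (5),
$$
|b|\le|h|,\qquad q_1|h-b|\le t\le\min\{|h|,\sqrt{2\lambda q_2}\}.
$$
Also $|h|\le|b|+t/q_1\le4\lambda/(q_1t)$.

In case 1 these bounds give $|\mathsf e|\le|Z|+\sigma^{-1}\sqrt{2\lambda/(1-\sqrt\gamma)}$. Since $\gamma\mathbf E\rho^2=1$, Cauchy–Schwarz gives $A_3\le(\gamma\mathbf E\mathsf e^4)^{1/2}\le1$.

In case 2 rescale so that $\sigma=1$, and let $C$ denote constants depending only on $\gamma$. Suppose first that $\theta\ne0$. If $\tau|Z|\le|\theta|/2$, then $t\le8/(q_1M)$. Otherwise $t\le2\lambda\le4\tau|Z|/M$. If instead $\theta=0$, then $|\mathsf e|\le|Z|$ and $t\le\tau|Z|$. So in all cases
$$
|\mathsf e|\le|Z|+C(1+|Z|)/M .
$$
The identity $\tau^2=1+\gamma\tau^2\mathbf E\mathsf e^2$ now gives $\tau\le C$ for large $M$. Hence $\delta=t^2/(2\lambda)\le C(1+Z^2)/M$.

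As $M\to\infty$, it follows that $\rho=q_2/(q_2-\delta)$ tends to one in probability, uniformly over the allowed parameters. It is bounded in $L^2$, so it converges in $L^{3/2}$. Hölder's inequality gives $A_3\le\gamma+o(1)<1$. ∎

**Remark 1.** For $\mu>0$, the reverse Huber relaxation of [22] minimizes $\frac12\|Xb-y\|^2+\sum_i\min_v\psi(b_i,v)$. Evaluating it at $b^N$ shows that its value is at most
$$
n\big(\zeta^*-\tfrac12(\omega-k_2)^2+o(1)\big).
$$
By Proposition 1, it therefore always misses the threshold by an amount linear in $n$. This agrees with the ordering of the two bounds in the experiments of [13].

## 6 Conclusions

On Gaussian data with $p$ proportional to $n$, one scalar variational problem describes what can be efficiently proved about the optimal value of $\ell_0$-penalized regression. The semidefinite relaxation of Dong, Chen and Linderoth reaches this limit to any fixed accuracy after boundedly many branchings, and reaches it at the root under condition (11). The remaining gap is linear in $n$. Convexification on $o(p)$ variables at a time and subexponential branching on indicators do not reduce it to first order. Under Hypothesis 1, no polynomial-time certifier does.

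We have not shown that the root relaxation attains $\zeta^*$ when (11) fails. Our bound on the size of the branching tree is independent of $n$ but grows very quickly as $\varepsilon\to0$. Correlated and non-Gaussian designs also remain open.

## References

1. Atamtürk, A., Gómez, A.: Rank-one convexification for sparse regression. arXiv:1901.10334
2. Bandeira, A.S., Kunisky, D., Wein, A.S.: Computational hardness of certifying bounds on constrained PCA problems. ITCS (2020). arXiv:1902.07324
3. Barak, B., Raghavendra, P., Steurer, D.: Rounding semidefinite programming hierarchies via global correlation. FOCS (2011)
4. Bayati, M., Montanari, A.: The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory 57 (2011)
5. Berthier, R., Montanari, A., Nguyen, P.-M.: State evolution for approximate message passing with non-separable functions. Inf. Inference 9 (2020). arXiv:1708.03950
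6. Bertsimas, D., King, A., Mazumder, R.: Best subset selection via a modern optimization lens. Ann. Statist. 44 (2016)
7. Bolthausen, E.: An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys. 325 (2014)
8. Borst, S., Dadush, D., Huiberts, S., Tiwari, S.: On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346
9. Celentano, M.: Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. Ann. Probab. 52 (2024)
10. Celentano, M., Fan, Z., Lin, L., Mei, S.: Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models. Preprint (2023)
11. Cifuentes, D., Li, Z.: Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215
12. Diakonikolas, I., Kane, D.M., Stewart, A.: Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS (2017)
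13. Dong, H., Chen, K., Linderoth, J.: Regularization vs. relaxation: a conic optimization perspective of statistical variable selection. arXiv:1510.06083
14. Fattahi, S., Gómez, A.: Probabilistically exact convexification of mixed-integer quadratic optimization with indicators. arXiv:2611.15492
15. Ghosh, M., Jeronimo, F.G., Jones, C., Potechin, A., Rajendran, G.: Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. FOCS (2020). arXiv:2009.01874
16. Gordon, Y.: Some inequalities for Gaussian processes and applications. Israel J. Math. 50 (1985)
17. Han, S., Gómez, A., Atamtürk, A.: 2×2-convexifications for convex quadratic optimization with indicator variables. Math. Program. 202 (2023)
18. Hazimeh, H., Mazumder, R., Saab, A.: Sparse regression at scale: branch-and-bound rooted in first-order optimization. arXiv:2004.06152
19. Javanmard, A., Montanari, A., Ricci-Tersenghi, F.: Phase transitions in semidefinite relaxations. PNAS 113 (2016). arXiv:1511.08769
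20. Mao, C., Wein, A.S.: Optimal spectral recovery of a planted vector in a subspace. Preprint (2021)
21. Montanari, A., Sen, S.: Semidefinite programs on sparse random graphs and their application to community detection. STOC (2016)
22. Pilanci, M., Wainwright, M.J., El Ghaoui, L.: Sparse learning via Boolean relaxations. Math. Program. 151 (2015)
23. Saxena, A., Bonami, P., Lee, J.: Convex relaxations of non-convex mixed integer quadratically constrained programs: extended formulations. Math. Program. 124 (2010)
24. Thrampoulidis, C., Oymak, S., Hassibi, B.: Regularized linear regression: a precise analysis of the estimation error. COLT (2015)
25. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
26. Zadik, I., Song, M.J., Wein, A.S., Bruna, J.: Lattice-based methods surpass sum-of-squares in clustering. COLT (2022)
27. Zhang, C.-H.: Nearly unbiased variable selection under minimax concave penalty. Ann. Statist. 38 (2010)
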